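# The complexity of approximate KKT points in quadratic minimization subject to general convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an indefinite quadratic whose values vary by at most one over a convex set with a $\vartheta$-self-concordant barrier. Started at the analytic center, an interior-point trust-region algorithm reaches an $\epsilon$-KKT point in $O(\vartheta/\epsilon)$ iterations. The factor $1/\epsilon$ goes back to Ye (1998). We prove that its exponent is optimal among all randomized algorithms that access the set through a barrier and separation oracle. For every $\delta>0$ and all small $\epsilon$, more than $\epsilon^{-1+\delta}$ calls are necessary, even when the objective is bilinear and both the dimension and $\vartheta$ are $O(\log^3(1/\epsilon))$. For explicitly given linear constraints we prove a conditional version. If second-order $\epsilon$-KKT points can be found in time $\epsilon^{-c}$ with $c<1$, then every polynomial local search problem with $T$ objective levels can be solved in time $T^{c+\delta}$, both up to factors polynomial in the input size. For first-order points, the same speed-up follows for finding the end of a verifiable path.

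**Key words.** interior-point algorithm, trust-region subproblem, nonconvex quadratic programming, KKT point, lower bound.

## 1 Introduction

Minimization over an ellipsoid inscribed in the feasible set was introduced by Dikin [8] and applied to indefinite quadratic programs by Ye [24]. Lu and Yuan [18] showed that trust-region steps of this kind minimize a convex quadratic over a general convex set in a number of iterations proportional to the barrier parameter and logarithmic in the accuracy. The trust-region subproblem remains tractable for an indefinite quadratic, and the goal then becomes an approximate KKT point. Vavasis [23] obtained a running time of order $\epsilon^{-2}$ for box constraints. Ye [25] reduced the dependence to $1/\epsilon$, up to logarithms, for all bounded quadratic programs. His approach has since been extended to other objectives and constraints [9, 13, 15, 22], but we know of no improvement of the exponent for quadratics.

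Existing lower bounds do not determine this exponent. Fearnley, Goldberg, Hollender and Savani [11] proved that finding a KKT point of a quadratic program is CLS-complete. That is evidence against a running time polynomial in $\log(1/\epsilon)$, but it leaves room for $\mathrm{poly}(n)\,\epsilon^{-0.01}$ in dimension $n$. The sharp oracle bounds of Carmon, Duchi, Hinder and Sidford [5] use dimensions that grow like a power of $1/\epsilon$, so they do not restrict algorithms that are allowed a factor $\mathrm{poly}(n)$. The low-dimensional bounds in [4, 16, 17, 23] concern general objectives and do not give a matching exponent for our problem.

We show that the exponent is exactly one in the setting of [18], where the feasible set is known through its barrier. The lower bound holds for every randomized algorithm, in polylogarithmic dimension, and even when the oracle calls are made in large parallel batches. For explicitly given polytopes we obtain reductions. They show that Ye's exponent is optimal unless following a path of $T$ verifiable steps admits a polynomial speed-up. For second-order points, which the trust-region algorithm also computes, a smaller exponent would speed up all of local search.

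These results come from one bilinear program. Its approximate KKT points reveal the end of a path of length $T$, and the accuracy required is only about $T^{-1-\delta}$. Several ingredients are borrowed.

- Verifiable paths come from [1, 3], and the versions that allow violations of uniqueness from [6, 12].
- Storing checkpoints at several time scales is Bennett's idea [2].
- Recursions with unique solutions were placed in CLS in [14].
- Geometric hierarchies of weights are standard in local search reductions [21].

Our contribution is a quadratic realization that has no spurious approximate KKT points and loses almost nothing in the accuracy. The upper bound of Section 3 is a routine adaptation of [18, 25], included for comparison.

## 2 Self-concordant barrier and approximate KKT points

Let $K$ be a compact convex set with relative interior $K^\circ$. Derivatives are taken along its affine hull. The next definition is from [20].

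**Definition 2.1.** *A $C^3$ convex function $F:K^\circ\to R$ that tends to infinity at the boundary is a $\vartheta$-self-concordant barrier if, with $\|h\|_x=\langle h,F''(x)h\rangle^{1/2}$,*
$$|F'''(x)[h,h,h]|\le 2\|h\|_x^3,\qquad \langle F'(x),h\rangle^2\le\vartheta\|h\|_x^2\qquad\text{for all }x\in K^\circ\text{ and all }h.$$

The minimizer of $F$ is the analytic center, and $\|\cdot\|_x^*$ denotes the dual norm. We always have $\vartheta\ge1$. The following three lemmas can be found in Chapter 4 of [19].

**Lemma 2.1.** *If $\|d\|_x=r<1$, then $x+d\in K^\circ$, $F''(x+d)\succeq(1-r)^2F''(x)$, and*
$$F(x+d)\le F(x)+\langle F'(x),d\rangle+\frac{r^2}{2}+\frac{r^3}{3(1-r)}.$$

**Lemma 2.2.** *If $\|g+F'(x)\|_x^*\le\gamma<1$, then $\langle g,x-y\rangle\le\vartheta+\gamma(\gamma+\sqrt\vartheta)/(1-\gamma)$ for all $y\in K$.*

**Lemma 2.3.** *If $x\in K^\circ$ and $x\pm h\in K$, then $\|h\|_x\le\vartheta+2\sqrt\vartheta$.*

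Our problem is
$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to }x\in K,\tag{2.1}$$
where $Q$ is symmetric and may be indefinite. We call it *normalized* if $\max_Kq-\min_Kq\le1$. We call it *bilinear* if the variables split into two groups, no constraint couples the groups, and $q$ is affine in each group.

**Definition 2.2.** *A point $x\in K$ is an $\epsilon$-KKT point if*
$$\mathrm{gap}(x):=\max_{y\in K}\langle q'(x),x-y\rangle\le\epsilon.$$
*It is a second-order $\epsilon$-KKT point if, in addition, $\langle h,Qh\rangle\ge-\epsilon$ whenever $x\pm h\in K$.*

For linear constraints, duality shows that $\mathrm{gap}(x)$ is the least complementarity residual over all dual feasible multipliers. Hence the points computed in [25] are $\epsilon$-KKT points of a normalized problem.

In the *oracle model*, an algorithm is given $q$, $\vartheta$, the affine hull of $K$ and the analytic center. It may call an oracle at any point $x$ of the affine hull. If $x\in K^\circ$, the oracle returns $F(x)$, $F'(x)$ and $F''(x)$. Otherwise it returns a nontrivial inequality that is valid for $K$ and is violated or tight at $x$. All other computation is free.

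## 3 The interior-point trust-region algorithm

We use the steps of [18] with a fixed penalty parameter.

**Algorithm 3.1.**

*Step 0* **Initialization.** *Choose $\eta>0$ and let $x$ be the analytic center.*

*Step 1* **Step calculation.** *Find a global minimizer $d$ of*
$$m(d)=\langle\eta q'(x)+F'(x),d\rangle+\tfrac12\langle d,(\eta Q+F''(x))d\rangle\quad\text{subject to }\|d\|_x\le\tfrac14.\tag{3.1}$$

*Step 2* **Termination test.** *If $m(d)>-\frac1{48}$, return $x^+=x+d$. Otherwise replace $x$ by $x+d$ and go to Step 1.*

**Theorem 3.1.** *Let (2.1) be normalized.*

*a) Algorithm 3.1 stops after at most $72\eta+1$ iterations.*

*b) Its output is an $\epsilon$-KKT point if $\eta\ge3\vartheta/\epsilon$, and a second-order $\epsilon$-KKT point if $\eta\ge27\vartheta^2/\epsilon$.*

**Proof of Theorem 3.1 part a).** By Lemma 2.1, every iteration but the last decreases $\eta q+F$ by at least $\frac1{48}-\frac1{144}=\frac1{72}$. The initial point minimizes $F$, so the total decrease is at most $\eta$. □

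**Proof of Theorem 3.1 part b).** By the optimality conditions for (3.1) (see Section 7.2 of [7]), there is $\lambda\ge0$ with $\lambda(\|d\|_x-\frac14)=0$ and
$$\eta q'(x^+)+F'(x)=-(1+\lambda)F''(x)d,\qquad \eta Q+(1+\lambda)F''(x)\succeq0.\tag{3.2}$$
These conditions give $m(d)\le-\lambda/32$, so $\lambda<2/3$ at termination. Thus $g=\eta q'(x^+)$ satisfies Lemma 2.2 with $\gamma=5/12$. Also $\langle g,d\rangle\le(\gamma+\sqrt\vartheta)/4$. Therefore
$$\eta\,\mathrm{gap}(x^+)\le\vartheta+\left(\tfrac5{12}+\sqrt\vartheta\right)\left(\tfrac57+\tfrac14\right)\le3\vartheta.$$
If $x^+\pm h\in K$, then (3.2) and Lemmas 2.1 and 2.3 give $\eta\langle h,Qh\rangle\ge-\frac53\cdot\frac{16}9\cdot9\vartheta^2\ge-27\vartheta^2$. □

## 4 The lower bounds

We first define the discrete problem to be encoded.

**Definition 4.1.** *A path instance consists of an integer $T\ge1$, Boolean circuits $V(t,v)$ and $S(t,v)$, where $0\le t\le T$ and $v$ is a bit string, and a string $v_0$ with $V(0,v_0)=1$. Its size $N$ is the total number of inputs and gates.*

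- *A pair $(t,v)$ has time $t$, and it is valid if $V(t,v)=1$.*
- *For $t<T$, its successor is $(t+1,S(t,v))$.*
- *An end is a valid pair that has time $T$ or has an invalid successor.*
- *Twins are two different valid pairs with the same time.*

Following successors from $(0,v_0)$ finds an end within $T$ steps. Finding an end includes all of local search. Indeed, let $S$ be an improvement rule for an objective $\psi$ with values in $\{0,\dots,T\}$, and call $(t,v)$ valid if $\psi(v)\ge t$. Then every end satisfies $\psi(S(v))\le\psi(v)$, so it is a local maximum. Finding an end or a pair of twins is a variant of the verifiable line problems of [6, 12].

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and $\omega\ge0$. Implied constants may depend on them.*

*a) For every sufficiently small $\epsilon$, there is a finite family of normalized bilinear problems, with barriers, whose dimension and barrier parameter are $O(\log^3(1/\epsilon))$ and which has the following property. Every randomized algorithm in the oracle model that makes at most $\epsilon^{-1+\delta}$ rounds of at most $\epsilon^{-\omega}$ simultaneous calls fails, on some member of the family, to return an $\epsilon$-KKT point with probability at least $1/2$.*

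*b) From a path instance one can compute in polynomial time a normalized bilinear problem with explicit linear constraints, and a number $\epsilon$ with $1/\epsilon\le N^{O(1)}T^{1+\delta}$. Every $\epsilon$-KKT point of this problem yields, in polynomial time, an end or a pair of twins.*

*c) Every second-order $\epsilon$-KKT point of the problem in b) yields, in polynomial time, an end.*

Part a) is unconditional. With $\omega=0$ it excludes every bound $\mathrm{poly}(n,\vartheta)\,\epsilon^{-c}$ with $c<1$ on the number of oracle calls.

Parts b) and c) turn a running time $\mathrm{poly}(\text{size})\,\epsilon^{-c}$ into a running time $\mathrm{poly}(N)\,T^{c(1+\delta)}$ for the corresponding path problem. They give lower bounds only under the unproved hypothesis that this path problem cannot be solved in time $\mathrm{poly}(N)\,T^{c'}$ for any $c'<1$. The hypothesis holds when the circuits are black boxes, as the proof of a) shows. See [10] for cryptographic evidence.

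The rest of this section builds and analyzes the bilinear program. Section 5 then proves the theorem.

### The bilinear program

Let $b=2^\beta\ge2$ and assume $T=b^J-1$. We write times in base $b$ as $t=\sum_{j=1}^Jt_jb^{j-1}$. A pair $(t,v)$ is regarded as a string $u\in\{0,1\}^m$ whose first $\beta J$ bits encode its time $t(u)$. Let $u_0=(0,v_0)$, and let $u^+$ be the successor of $u$, defined arbitrarily if $t(u)=T$. For $w\in[0,1]^m$, let $\hat w$ denote its first $\beta J$ coordinates.

Suppose we have a number $\Lambda\ge4$ and polytopes $P\subseteq[0,1]^m$ and $G\subseteq[0,1]^{2m}$ with the following properties.

**(P)** $P$ contains every valid string, and $\|w-u\|_1\ge1/\Lambda$ for all $w\in P$ and all invalid strings $u$.

**(G)** For every string $u$ we have $(u,u^+)\in G$, and $\|\zeta-u^+\|_1\le\Lambda\|\xi-u\|_1$ for all $(\xi,\zeta)\in G$.

These polytopes may be described with auxiliary variables. The objective will not involve such variables, so they do not change the gap.

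For two points of a unit cube put $D(z,w)=\sum_k\big(z_k(1-w_k)+(1-z_k)w_k\big)$. This function is affine in each argument, and it equals $\|z-w\|_1$ when either argument is a string. For every string $u$,
$$D(z,w)-D(z,u)=\sum_k|w_k-u_k|\,\big(1-2|z_k-u_k|\big).\tag{4.1}$$

A *slot* is a pair $a=(j,i)$ with *level* $1\le j\le J$ and $1\le i<b$. There are $L=J(b-1)$ slots. Slot $(j,i)$ is meant to store a checkpoint whose time has $j$-th digit $i$ and lower digits zero. Set
$$\mu=256\Lambda b,\quad\kappa=4L\mu,\quad\rho=4\Lambda\kappa,\quad W_j=8m\rho\,(512b)^{j-1},\quad M_j=8\Lambda bW_j.\tag{4.2}$$
Note that $\rho m=W_1/8$. Define the reward $\Phi(t)=\sum_jt_jW_j$. If $t<t'$ and their highest differing digit is the $j$-th, then
$$\Phi(t')-\Phi(t)\ge W_j-(b-1)\sum_{k<j}W_k\ge\tfrac78W_j.\tag{4.3}$$

A *plan* $\sigma$ is a list of $\ell\ge0$ slots $a_k=(j_k,i_k)$ with $j_1>\dots>j_\ell$, together with a *guess* $u_k\in\{0,1\}^m$ for each slot. The $j_k$-th digit of $t(u_k)$ must be $i_k$, and its lower digits must be zero. The time of the plan is $t(\sigma)=\sum_ki_kb^{j_k-1}$. This time determines the slots of the plan.

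Our variables are a vector $w_a\in P$ for each slot, a pair $(\xi,\zeta)\in G$, a vector $z\in[0,1]^m$, and a probability distribution $\nu$ on plans. By convention $w_{a_0}=u_0$. Let $\check u_k$ be the $\beta J$ bits encoding $t(u_k)-i_kb^{j_k-1}$. Define the mismatches and the cost of a plan by
$$e_k=D(u_k,w_{a_k})+D(\check u_k,\hat w_{a_{k-1}}),\qquad C(\sigma)=-\Phi(t(\sigma))+\sum_{k=1}^{\ell}M_{j_k}e_k+\rho D(u_\ell,\xi).\tag{4.4}$$
The objective is
$$q=\mathbb E_\nu\,C(\sigma)+\kappa D(\zeta,z)+\mu\sum_aD(z,w_a).\tag{4.5}$$
Thus a plan is rewarded for certifying a late time by a chain of checkpoints. Its last guess attracts $\xi$, and the successor of that guess is passed through $\zeta$ and $z$ to all the slots by a weak force.

The distribution $\nu$ has a short linear description. Form an acyclic graph whose nodes are a source of level $J+1$, the slots of level at least 2, and a sink. For each node $a$ other than the sink and each slot $a'$ of lower level, add an arc from $a$ to the sink labelled $a'$. If $a'$ is a node, also add an arc from $a$ to $a'$ labelled $a'$. One unlabelled arc from the source to the sink represents the empty plan.

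Let $p$ consist of a unit flow $(\varphi_e)$ in this graph and, for each labelled arc $e$, a vector $\gamma_e\in[0,\varphi_e]^m$. The coordinates that are prescribed for a guess at the label of $e$ are fixed to $\varphi_e$ times their prescribed values. Each plan is such a point $p$. Conversely, every $p$ is the mean of a distribution on plans: decompose the flow into paths, and draw the guess on arc $e$ with bit probabilities $\gamma_e/\varphi_e$.

Each term of (4.4) belongs to a single arc and is affine in the guess on that arc. So $\mathbb E_\nu C$ is an affine function of $p$. We have obtained a bilinear problem in the groups $(p,z)$ and $(\xi,\zeta,(w_a))$. The polytope of $p$ has $O(L^2m)$ variables and constraints.

Since $-bW_J\le q\le4mM_J+W_1$ on the feasible set, the range of $q$ is at most
$$\Delta:=2^{12}\Lambda^3m^2b^2J\,(512b)^J=2^{12}\Lambda^3m^2b^2J\,(T+1)^{1+9/\beta}.\tag{4.6}$$

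### Its approximate KKT points

Fix a feasible point $x$ with $\mathrm{gap}(x)\le1$, and a distribution $\nu$ with mean $p$. The feasible set is the product of the blocks $p$, $z$, $(\xi,\zeta)$ and $w_a$, and $q$ is affine in each block. Hence the gap is the sum, over the blocks, of the largest decrease of $q$ obtainable by changing that block alone.

Let $g_a$ be this decrease for $w_a$. Put $C^*=\min_\sigma C(\sigma)$ and $r(\sigma)=C(\sigma)-C^*\ge0$. Then
$$\mathbb E_\nu\,r\le1,\qquad\sum_ag_a\le1.\tag{4.7}$$

Let $\bar w_a$ be a string nearest to $w_a$, and let $d_a=\|w_a-\bar w_a\|_1$, with $d_{a_0}=0$. A plan is *$j$-faithful* if $e_k<1/(2\Lambda)$ for all $k$ with $j_k\ge j$. For these $k$,
$$u_k=\bar w_{a_k}\text{ is valid},\qquad t(u_k)=\sum_{l\le k}i_lb^{j_l-1},\qquad d_{a_k}\le e_k\le d_{a_k}+d_{a_{k-1}}.\tag{4.8}$$
The first claim follows from (P). The strings $\check u_k$ and $\hat u_{k-1}$ are both within $1/8$ of $\hat w_{a_{k-1}}$, so they are equal. This gives the other two claims.

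For $a=(j,i)$, let $\mathcal H_a$ be the set of $j$-faithful plans that use $a$, and let $\nu_a=\nu(\mathcal H_a)$.

Now let $u$ be a valid string, and consider replacing $w_a$ by $u$. A plan that uses $a$ involves $w_a$ through its guess at $a$, with weight $M_j$. It may also involve $w_a$ through the next guess, with weight at most $M_j/2$. By (4.1), its cost falls by at least $\frac12M_j\|w_a-u\|_1$ if its guess at $a$ is $u$. In any case its cost rises by at most $2M_j\|w_a-u\|_1$. Let $\alpha$ be the probability of using $a$ with guess $u$, and let $\alpha'$ be the probability of using $a$ with another guess. Then
$$g_a\ge\|w_a-u\|_1\Big(\tfrac12M_j\alpha-2M_j\alpha'+\mu\big(1-2\|z-u\|_\infty\big)\Big).\tag{4.9}$$

Call $a=(j,i)$ *strong* if $M_j\nu_a\ge8\mu$. Let $\mathcal E_j$ be the set of $j$-faithful plans whose slots of level at least $j$ are all strong. Put $\Pi_j(\sigma)=\sum_{k:\,j_k\ge j}M_{j_k}e_k$.

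**Lemma 4.1.** *For $1\le j\le J$,*
$$\nu\{\sigma\text{ is not }j\text{-faithful}\}\le\frac{4\Lambda}{M_j},\qquad\nu\{\sigma\notin\mathcal E_j\}\le\frac{17b\mu}{M_j},\qquad\mathbb E_\nu\big[\Pi_j\,1_{\mathcal E_j}\big]\le8.\tag{4.10}$$

**Proof.** Suppose $e_k\ge1/(2\Lambda)$ and $j_k=l\ge j$. Delete the slots $a_k,\dots,a_\ell$ from the plan. This loses a reward of at most $bW_l$, raises the last term of (4.4) by at most $W_1/8$, and saves at least $M_l/(2\Lambda)=4bW_l$. Hence $r(\sigma)\ge2bW_l\ge M_j/(4\Lambda)$. The first bound now follows from (4.7) and Markov's inequality.

A $j$-faithful plan outside $\mathcal E_j$ belongs to $\mathcal H_a$ for some slot $a$ of level at least $j$ that is not strong. Such plans have total probability at most $\sum_{l\ge j}8b\mu/M_l\le16b\mu/M_j$. Since $4\Lambda\le b\mu$, the second bound follows.

Let $a$ be a strong slot of level $l$. Then $\bar w_a$ is valid, and we apply (4.9) with $u=\bar w_a$. Here $\alpha\ge\nu_a$ and $\alpha'\le4\Lambda/M_l$, so
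$$g_a\ge d_a\left(\tfrac12M_l\nu_a-8\Lambda-\mu\right)\ge\tfrac14M_l\nu_ad_a.$$
By (4.7), the sum of $M_l\nu_ad_a$ over the strong slots is at most 4. On $\mathcal E_j$, (4.8) gives $\Pi_j\le2\sum_{k:\,j_k\ge j}M_{j_k}d_{a_k}$. Taking expectations proves the third bound. □

The next lemma shows that most plans agree on one time, and that the successor of their last guess reaches $z$. Let $\mathcal A$ be the set of plans in $\mathcal E_1$ with $\Pi_1\le W_1/8$ and $r\le W_1/8$.

**Lemma 4.2.** *We have $\nu(\mathcal A)\ge3/4$. All plans in $\mathcal A$ have the same time $t^*$ and the same last guess $u^*$, where $u^*=u_0$ for the empty plan. The string $u^*$ is valid and has time $t^*$. Moreover, with $y=(u^*)^+$,*
$$|C^*+\Phi(t^*)|\le\tfrac14W_1,\qquad\|z-y\|_1\le\tfrac14.\tag{4.11}$$

**Proof.** By (4.7), (4.10) and Markov's inequality,
$$1-\nu(\mathcal A)\le\frac{17b\mu}{M_1}+\frac{72}{W_1}\le\frac14.$$
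For $\sigma\in\mathcal A$ we have $0\le C(\sigma)+\Phi(t(\sigma))\le W_1/4$, and hence
$$-\tfrac18W_1\le C^*+\Phi(t(\sigma))\le\tfrac14W_1.$$
By (4.3), only one time can satisfy these inequalities. The time determines the slots, and (4.8) then determines the guesses and gives the claims about $u^*$.

Replace $(\xi,\zeta)$ by $(u^*,y)$. By (4.1) and (G), this decreases $q$ by at least
$$\rho\big(2\nu(\mathcal A)-1\big)\|\xi-u^*\|_1-\kappa\|\zeta-y\|_1\ge\kappa\Lambda\|\xi-u^*\|_1.$$
The decrease is at most 1, so $\|\zeta-y\|_1\le1/\kappa\le1/4$. Similarly, replacing $z$ by $y$ decreases $q$ by at least $(\kappa/2-L\mu)\|z-y\|_1=L\mu\|z-y\|_1$. Thus $\|z-y\|_1\le1/4$. □

The force from $z$ is weak, while plans with very small probability can exert strong forces on a slot. The main point is that plans belonging to other parts of the path cannot block the next checkpoint.

**Lemma 4.3.** *If $u^*$ is not an end, there is a slot $a=(j,i)$ such that $\bar w_a$ and $y$ are twins. Furthermore, no plan in $\mathcal A$ uses $a$, and*
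$$d_a>4/\mu,\qquad M_j\nu_a>\mu/16.\tag{4.12}$$

**Proof.** The string $y$ is valid and has time $t^*+1\le T$. Let $j$ be the position of the lowest nonzero digit of $t^*+1$, and let $i$ be that digit. Put $a=(j,i)$ and $s=t^*+1-ib^{j-1}$. The digits of $t^*$ above position $j$ are those of $s$, and its $j$-th digit is $i-1$. In particular, no plan in $\mathcal A$ uses $a$.

We first show that
$$\|w_a-u\|_1>4/\mu\quad\text{for every string }u\text{ with }t(u)=t^*+1.\tag{4.13}$$
Suppose some $u$ violates this. Take $\sigma\in\mathcal A$, keep its slots of level above $j$, and append $a$ with guess $u$. Let $a'$ be the last slot kept, or $a_0$ if there is none. The new mismatch is at most $4/\mu+d_{a'}$. We have $4M_j/\mu=W_j/8$, and (4.8) gives $M_jd_{a'}\le\Pi_1(\sigma)\le W_1/8$. By (4.3), the new plan costs at most
$$-\Phi(t^*+1)+\tfrac18W_j+\tfrac38W_1\le-\Phi(t^*)-\tfrac38W_1.$$
This is less than $C^*$ by (4.11), a contradiction.

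Next apply (4.9) with $u=y$. By (4.11) and (4.13), the inequality $g_a\le1$ forces $2M_j\alpha'>\mu/4$. Plans that are not $j$-faithful contribute at most $8\Lambda\le\mu/64$ to $2M_j\alpha'$. The other plans that use $a$ lie in $\mathcal H_a$, and their guess is $\bar w_a$. Consequently $\bar w_a$ is valid, $\bar w_a\ne y$, and $M_j\nu_a>\mu/16$.

It remains to prove that $t(\bar w_a)=t^*+1$. Write $t(\bar w_a)=s'+ib^{j-1}$. By (4.8), the slots of level above $j$ in any plan of $\mathcal H_a$ have total time $s'$. Suppose $s'\ne s$. Both are multiples of $b^j$, so $j<J$ and they differ in a digit above position $j$.

If $s'<s$, then (4.3) and (4.11) give, for every $\sigma\in\mathcal H_a$,
$$r(\sigma)\ge\Phi(t^*)-\Phi(t(\sigma))-\tfrac14W_1\ge\tfrac12W_{j+1}.$$
Hence $\nu_a\le2/W_{j+1}$.

If $s'>s$, take $\sigma\in\mathcal H_a$ and keep only its slots of level above $j$. The resulting plan costs at least $C^*$, so
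$$\Pi_{j+1}(\sigma)\ge\Phi(s')-\Phi(t^*)-\tfrac38W_1\ge\tfrac12W_{j+1}.$$
Lemma 4.1 then gives $\nu_a\le17b\mu/M_{j+1}+16/W_{j+1}$.

In both cases, (4.2) yields
$$M_j\nu_a\le\frac{17\mu}{512}+\frac{\Lambda}{4}<\frac{\mu}{16},$$
which is a contradiction. Therefore $s'=s$, and $\bar w_a$ and $y$ are twins. Finally, $d_a>4/\mu$ follows from (4.13). □

Thus an end or a pair of twins can be found among $u_0$, the $L$ strings $\bar w_a$, and their successors.

## 5 Barriers, circuits and the proof of Theorem 4.1

For part a), we need barriers for $P$ and $G$ whose evaluation reveals almost nothing about the path. For $m\ge2$, take $\Lambda=4m$ and
$$P=\{w\in[0,1]^m:\ 4\|w-u\|_1-1\ge0\text{ for all invalid }u\},$$
$$G=\{(\xi,\zeta)\in[0,1]^{2m}:\ 4\|\xi-u\|_1-\tfrac1m\|\zeta-u^+\|_1\ge0\text{ for all }u\}.$$
Distinct strings are at distance at least one, so (P) and (G) hold. A *query* at a string $u$ returns its validity and its successor.

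**Lemma 5.1.** *Each of these polytopes has a self-concordant barrier with parameter $O(m^2)$ whose analytic center is the center of the cube. An oracle call for this barrier can be answered with at most one query.*

**Proof.** Let $k\in\{m,2m\}$ be the dimension, and write the constraints as $\ell_u(x)\ge0$. On the cube, each $\ell_u$ is affine with coefficients of absolute value at most 4. Also $\ell_u\ge1$ unless $u$ is within distance less than $1/2$ of $w$, or of $\xi$. At most one string has this property.

Define $\phi(s)=\sum_{l\ge4}(1-s)^l/l$ for $0<s\le1$, and $\phi(s)=0$ for $s>1$. This function is convex and $C^3$. On $(0,1]$,
$$\phi'(s)=-\frac{(1-s)^3}{s},\qquad\phi''(s)=\frac1{s^2}-3+2s,\qquad\phi'''(s)=2-\frac2{s^3}.$$
Let
$$F_0(x)=-\sum_l\log\big(x_l(1-x_l)\big),\qquad F=12kF_0+\sum_u\phi(\ell_u).$$
Then $F$ tends to infinity at the boundary.

Suppose $s=\ell_u(x)<1$ for some $u$. For a direction $h$, put
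$$\lambda=\langle\ell_u',h\rangle,\qquad A=6k\langle h,F_0''(x)h\rangle,\qquad B=\lambda^2/s^2.$$
Since $F_0''\succeq8I$, we have $3\lambda^2\le A$. Hence $\langle h,F''h\rangle\ge A+B$. The function $F_0$ is a $2k$-self-concordant barrier, and $12k\le(6k)^{3/2}$. Therefore
$$|F'''[h,h,h]|\le2A^{3/2}+2B^{3/2}\le2(A+B)^{3/2},$$
$$|\langle F',h\rangle|\le\sqrt{48k^2A}+\sqrt B\le\sqrt{(48k^2+1)(A+B)}.$$
If there is no such $u$, the same bounds hold with $B=0$. So $F$ is a barrier with parameter $48k^2+1$.

Near the center of the cube $F=12kF_0$, so the center is the analytic center. A call at a point outside the open cube needs no query. Any other call needs only the constraint of the unique nearby string, if there is one. □

**Proof of Theorem 4.1 part a).** Choose an integer $\beta\ge18/\delta$. Put $m_0=\lceil(\omega+2)\log_2(1/\epsilon)\rceil$ and $m=\beta J+m_0$, where $J$ is the largest integer for which the number $\Delta$ in (4.6) is at most $1/\epsilon$. Then $J$, $L$ and $m$ are $O(\log(1/\epsilon))$. By maximality of $J$, we have $\epsilon^{-1+\delta}<T\le1/\epsilon$ for small $\epsilon$.

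Let $v_0=0$, and draw $v_1,\dots,v_T$ independently and uniformly from $\{0,1\}^{m_0}$. Declare exactly the pairs $(t,v_t)$ valid. For $t<T$, put $S(t,v_t)=v_{t+1}$, and let $S=0$ elsewhere. There are no twins, and the only end is $(T,v_T)$.

Use the objective $\epsilon q$, which is normalized. Use the barriers of Lemma 5.1 for $w_a$ and $(\xi,\zeta)$, and logarithmic barriers for $p$ and $z$. The dimension and the total barrier parameter are $O(L^2m+Lm^2)=O(\log^3(1/\epsilon))$. The data given to the algorithm do not depend on $v_1,\dots,v_T$, and each oracle call needs at most $L+1$ queries. By Lemmas 4.2 and 4.3, an $\epsilon$-KKT point has $\bar w_a=(T,v_T)$ for some slot $a$.

Fix the random bits of the algorithm. Consider a modified run in which every query of round $l$ with time at least $l$ is answered as if it were invalid. The queries of round $l$ in this run depend only on $v_0,\dots,v_{l-1}$. So each query with time at least $l$ is valid with probability at most $2^{-m_0}$. If none of them is valid, the modified run is the true run.

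There are fewer than $T$ rounds, so the output of the modified run is independent of $v_T$. The probability of success is therefore at most
$$\big((L+1)\epsilon^{-\omega}T+L\big)2^{-m_0}\le(2L+1)\epsilon<\tfrac12.$$
Averaging over the random bits and the instances gives one instance on which the algorithm fails with probability at least $1/2$. □

For parts b) and c), we first make the circuits shallow by the usual device of recording their computations.

**Lemma 5.2.** *For fixed $b$, a path instance can be transformed in polynomial time into one of length $b^J-1=O(NT)$ whose circuits have size $N^{O(1)}$ and depth $O(\log N)$. Its ends yield ends, and its twins yield twins, of the original instance.*

**Proof.** Consider the circuit that, on input $(t,v)$, computes $v'=S(t,v)$ and then runs $V$ on $(t+1,v')$. Pad it to $H-1$ gates in topological order, where $H=O(N)$ is a power of two.

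A new pair has time $tH+g\le TH$, with $0\le g<H$, and value $(v,\chi,\chi')$. It is valid if the following hold.

- The string $\chi$ lists the gate values of an accepting computation of $V(t,v)$.
- The string $\chi'$ lists the correct values of the first $g$ gates of the padded circuit, followed by zeros.

If $g<H-1$, the successor fills in gate $g+1$. If $g=H-1$, it reads $v'$ and the computation of $V(t+1,v')$ from $\chi'$, and resets $\chi'$ to zero.

Both operations consist of local gate checks or updates, comparisons and conjunctions, so they have logarithmic depth. A valid pair is determined by its time and by $v$. It has an invalid successor only when $g=H-1$ and $V(t+1,v')=0$. This proves the claims about ends and twins.

Finally, extend the length to the next number of the form $b^J-1$. At times beyond $TH$, use the validity test of time $TH$, and let the successor keep the value unchanged from time $TH$ on. □

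**Proof of Theorem 4.1 part b).** Choose an integer $\beta\ge9/\delta$ and apply Lemma 5.2. Write the validity test and the map $u\mapsto u^+$ as circuits of NAND gates of depth at most $\tau=O(\log N)$. Give every input and every gate a variable in $[0,1]$. For a gate $g$ with inputs $g_1,g_2$, impose
$$g\ge1-g_1,\qquad g\ge1-g_2,\qquad g\le2-g_1-g_2.\tag{5.1}$$
The true computation on any string $u$ satisfies (5.1).

Compare any solution of (5.1) with this computation. The deviation at a gate is at most the sum of the deviations at its two inputs, as one checks separately for true gate values 0 and 1. Thus every deviation is at most $2^\tau$ times the $\ell_1$-distance of the input vector from $u$.

Let $G$ be defined by the successor circuit. Let $P$ be defined by the validity circuit with its output fixed to one. Then (P) and (G) hold with $\Lambda=4m2^\tau=N^{O(1)}$.

Take the objective $q/\Delta$ and $\epsilon=1/(4\Delta)$. The problem has polynomial size, and (4.6) gives $1/\epsilon\le N^{O(1)}T^{1+\delta}$ in terms of the original instance. An $\epsilon$-KKT point has gap at most 1 for $q$, so Lemmas 4.2 and 4.3 apply. □

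**Proof of Theorem 4.1 part c).** Suppose $u^*$ is not an end, and let $a=(j,i)$ be the slot of Lemma 4.3. We construct a direction $h$ with $x\pm h\in K$ and $\langle h,Qh\rangle<-1/4$, where $Q$ is the Hessian of $q$. This contradicts the second-order condition for $q/\Delta$.

The sets $\mathcal H_a$ and $\mathcal A$ are disjoint, so $\nu_a\le1/4\le\nu(\mathcal A)$. Put
$$\nu'=\nu|_{\mathcal H_a}-\frac{\nu_a}{\nu(\mathcal A)}\,\nu|_{\mathcal A}.$$
Then $\nu\pm\nu'$ are probability distributions. Let the $p$-component of $h$ be the change of the mean produced by $\nu'$.

Let $Z$ be the block consisting of $w_a$ and its gate variables, and let $\bar Z$ be the accepting computation on $\bar w_a$. The component of $h$ in this block is $\bar Z-Z$. All other components are zero.

We must check that $2Z-\bar Z$ is feasible. Since $\mathcal H_a$ is nonempty, $d_a<1/(2\Lambda)$, and so $\|Z-\bar Z\|_\infty\le1/8$. A constraint that is tight at $\bar Z$ has its slack at $Z$ doubled. Any other constraint has slack at least 1 at $\bar Z$ and loses at most $3/4$. Hence $x\pm h\in K$.

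The function $q$ is affine in $p$ and in $w_a$ separately. Therefore $\frac12\langle h,Qh\rangle$ is the $\nu'$-weighted sum of the changes in $C(\sigma)$ caused by replacing $w_a$ with $\bar w_a$. Plans in $\mathcal A$ do not involve $w_a$. The cost of each plan in $\mathcal H_a$ falls by at least $\frac12M_jd_a$, as in the derivation of (4.9). By (4.12),
$$\langle h,Qh\rangle\le-M_j\nu_ad_a<-\tfrac14.$$
Thus $u^*$ is an end, and it is one of the strings $u_0,\bar w_a$. □

We close with the scope of these results. Taking $\beta=\lceil\sqrt{\log_2(1/\epsilon)}\,\rceil$ in the proof of part a) gives the lower bound $\epsilon^{-1}\exp(-O(\sqrt{\log(1/\epsilon)}))$, with dimension and barrier parameter $\exp(O(\sqrt{\log(1/\epsilon)}))$. Part a) uses polytopes with exponentially many facets, and it does not cover oracles for projection or linear minimization over $K$. Parts b) and c) apply to arbitrary algorithms, but they use general linear constraints. We have not determined the exponent for box constraints alone, nor the optimal dependence on $\vartheta$.
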